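# On the Number of Links Needed for Sensor Selection in Information Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In link-based sensor selection, an uncollected stream is estimated by regression on the last $w$ readings of a collected sensor that is linked to it. We ask how many links $n$ sensors need if one network must support accurate selections for every choice of importance values. We determine the worst-case answer up to polylogarithmic factors when the window and the sensor costs are fixed and the nonzero link errors lie within a polynomial factor of one another. Let $t$ be a fixed positive integer, and allow the sparse network $t$ times the budget and $(3w+1)^{t-1}$ times the weighted error of the complete network. Then $n^{1+w^{t-1}/(1+w+\cdots+w^{t-1})}$ links suffice to serve all budgets. That many are also necessary, even if an error factor of $\sqrt n$ is tolerated. The exponent decreases to $2-1/w$ as $t$ grows. For unit costs and a budget factor strictly between $t$ and $t+1$, we also give matching bounds for each individual budget.**

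## I. Introduction

A sensor deployment can save power by collecting a few streams and estimating the rest. Aggarwal, Bar-Noy and Shamoun [1] proposed to organize this choice around a sparse network of *virtual links*, along which one stream may be used to predict another. Each link carries its own regression model and is examined whenever a selection is computed. Their experiments show that a sparser network makes selection much faster at some cost in accuracy. They also point out that speed matters because selections are recomputed as the application changes.

This raises the question of how sparse a network can safely be. If the importance of every sensor is known in advance, then $n$ links are enough, since we may keep only the links that an optimal selection uses. The question becomes substantial when the links come first and the importance values come later, as in the following situations:

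(1) A water utility turns its attention to the junctions downstream of a newly reported incident.

(2) Several applications share one deployment, and each cares about different streams.

Two known constructions give partial answers. The argument of Lindgren, Wu and Dimakis [2] shows that about $n^2/k$ links suffice for a budget of $k$ sensors, if the budget may be exceeded slightly. This is quadratic for small budgets. If the errors form a metric and the budget may be multiplied by $t$, the construction of Thorup and Zwick [3] gives about $n^{1+1/t}$ links. Regression errors between normalized streams form a metric for a window of length $w=1$. For longer windows they need satisfy neither symmetry nor the triangle inequality.

The goal of this paper is to answer the question for every fixed window. For an integer $t\ge1$, put

$$\sigma=1+w+\cdots+w^{t-1},\qquad D(n,k)=\min\left\{\left(\frac{n^{w^{t-1}}}{k}\right)^{1/\sigma},\ \frac nk\right\}.\qquad(1)$$

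Consider unit costs and nonzero errors of polynomially bounded ratio. Allow a fixed budget factor strictly between $t$ and $t+1$, and a constant error factor of at least $(3w+1)^{t-1}$. We show that the worst-case number of links needed at budget $k$ is $n\cdot D(n,k)$, up to polylogarithmic factors.

Since $\sigma-1=w(\sigma-w^{t-1})$, the first term of (1) attains the minimum when $k\le n^{1/w}$, and the second attains it when $k\ge n^{1/w}$. Thus, for $t\ge2$, regression structure gives a polynomial improvement over $n^2/k$ when $k$ is polynomially below $n^{1/w}$. Above that threshold, no method of choosing links does so in the worst case.

This paper is organized as follows. Section II defines the problem. Section III establishes two structural properties of regression errors. Section IV constructs the network, and Section V proves the matching lower bound. Section VI discusses related work, and Section VII concludes.

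## II. The Link Selection Problem

We use the minimization formulation of [1]. Let $V$ be a set of $n$ sensors. Sensor $j$ has a cost $c_j\ge0$, an importance $u_j\ge 0$, and an error $q_j$ that is incurred if it is not predicted at all. Predicting $j$ from $i$ incurs the error $p_{ij}\le q_j$, where $p_{jj}=0$.

A *network* is a set $H\subseteq V\times V$ of directed links. By convention it contains the $n$ loops $(j,j)$, and these count toward $|H|$. The error of a selection $S\subseteq V$ is

$$\mathrm{err}_H(S,u)=\sum_{j\in V}u_j\cdot\min\big(\{q_j\}\cup\{p_{ij}: i\in S,\ (i,j)\in H\}\big).$$

Let $\mathrm{OPT}_H(u,B)$ be the least error of a selection of cost at most $B$. We omit the subscript for the complete network $V\times V$. When all costs equal 1, we write the budget as an integer $k$.

*Definition 1:* A network $H$ is *$(\alpha,\beta)$-sufficient at budget $B$* if

$$\mathrm{OPT}_H(u,\beta B)\le\alpha\cdot\mathrm{OPT}(u,B)\quad\text{for every importance vector }u.$$

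The link selection problem is to find a sufficient network with few links. The network may depend on the streams and the costs, but not on $u$. Throughout, $w$, $t$ and $\beta$ are constants, on which the asymptotic notation may depend.

## III. Structure of the Link Errors

Each sensor has a history of $T$ readings. Let $y_j$ be the vector of readings of sensor $j$ at times $w,\ldots,T$, and measure such vectors in the root-mean-square norm. Let $L_i$ be the span of the $w$ vectors obtained by reading sensor $i$ at these times with delays $0,\ldots,w-1$. Up to a common normalizing factor, the least-squares error of the regression model in [1] is

$$p_{ij}=\mathrm{dist}(y_j,L_i),\qquad \dim L_i\le w.$$

Let $p_{\min}$ be the smallest nonzero error, and let $\Delta$ be the ratio of the largest error to $p_{\min}$. If all errors vanish, set both to 1. We write $\lambda=1+\log_2\Delta$.

Finite precision keeps $\lambda$ small. If the readings are $b$-bit integers, then $(T-w+1)p_{ij}^2$ is a quotient of two integer Gram determinants of order at most $w+1$. Hence $\lambda=O(b+\log T)$. This remains true if the streams are then rescaled to unit norm.

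### A. Representative Sensors

We first show that a few sensors can imitate all the others on most predictions. This takes the place of the triangle inequality. Put

$$\gamma=3w+1,\qquad \Lambda=\lceil\log_2(2\gamma\Delta)\rceil+1=O(\lambda).$$

For $X\subseteq V$ and a map $\pi:X\to X$, call a pair $(i,j)\in X\times V$ an *exception* if $p_{\pi(i)j}>\gamma\, p_{ij}$.

*Lemma 1:* For every nonempty $X\subseteq V$ and every integer $0\le m\le n$, one can find in expected polynomial time a map $\pi:X\to X$ such that:

**(1)** $c_{\pi(i)}\le c_i$ for all $i\in X$;

**(2)** $|\pi(X)|\le(1+m\Lambda)^w$;

**(3)** there are at most $2wn|X|/(m+1)$ exceptions.

*Proof:* Let $\tilde p(i,j)=\max\{p_{ij},\,p_{\min}/(2\gamma)\}$. The integer $\lfloor\log_2\tilde p(i,j)\rfloor$ takes at most $\Lambda$ values. Draw $j_1,\ldots,j_m$ independently and uniformly from $V$. For $i\in X$, let $P_i$ be the orthogonal projection onto $L_i$, and consider the vectors

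$$g_r=P_i\,y_{j_r}/\tilde p(i,j_r).$$

Call a set of positions $r$ *optimal* if its vectors are linearly independent, it has maximum cardinality among such sets, and subject to this its vectors span a parallelepiped of maximum volume. An optimal set has at most $w$ elements and may be empty. Choose an optimal set $I_i$, and define the *signature* of $i$ to be

$$\{(r,\lfloor\log_2\tilde p(i,j_r)\rfloor): r\in I_i\}.$$

Map all sensors with the same signature to one cheapest sensor among them. This gives (1). A signature consists of at most $w$ out of $m\Lambda$ possible pairs, which gives (2).

For (3), fix $i$ and draw one more independent uniform sensor $j=j_{m+1}$. Call a position *essential* if it belongs to every optimal set of the extended list $g_1,\ldots,g_{m+1}$. At most $w$ positions are essential. By symmetry, position $m+1$ is essential with probability at most $w/(m+1)$.

Suppose that it is not essential. Then $I_i$ is also optimal for the extended list. Maximality of its cardinality gives $g_{m+1}=\sum_{r\in I_i}a_rg_r$. Replacing $g_r$ by $g_{m+1}$ multiplies the volume by $|a_r|$, so $|a_r|\le1$. The vector

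$$h=\frac{y_j}{\tilde p(i,j)}-\sum_{r\in I_i}a_r\frac{y_{j_r}}{\tilde p(i,j_r)}$$

satisfies $P_ih=0$. Each of its at most $w+1$ terms lies within distance 1 of $L_i$. Therefore $\|h\|\le w+1$.

The sensors $i$ and $\pi(i)$ have the same signature, so $p_{\pi(i)j_r}\le2\tilde p(i,j_r)$ for $r\in I_i$. Distance to $L_{\pi(i)}$ is a seminorm bounded by the norm. It follows that

$$\frac{p_{\pi(i)j}}{\tilde p(i,j)}\le\|h\|+\sum_{r\in I_i}|a_r|\frac{p_{\pi(i)j_r}}{\tilde p(i,j_r)}\le 3w+1.$$

If $p_{ij}>0$, this says that $p_{\pi(i)j}\le\gamma p_{ij}$. If $p_{ij}=0$, it says that $p_{\pi(i)j}\le p_{\min}/2$, and hence $p_{\pi(i)j}=0$. In both cases $(i,j)$ is not an exception.

The expected number of exceptions is thus at most $wn|X|/(m+1)$. By Markov's inequality, (3) holds with probability at least $1/2$, and we resample until it does. Each trial takes polynomial time, since optimal sets can be found by enumeration for fixed $w$. ■

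### B. Streams with Prescribed Errors

Lemma 1 applies to arbitrary subspaces. For a lower bound we have less freedom, because $L_i$ must be spanned by delays of a single stream. The next lemma shows that such subspaces can simulate the evaluation of polynomials. Let $\mathcal P$ be the space of real polynomials of degree less than $w$, and let $|\varphi|$ be the largest absolute value of a coefficient of $\varphi$.

*Lemma 2:* There is an integer $C=C(w)\ge1$ with the following property. Let $A$ be a positive integer, $\eta=1/(CA^w)$ and $T=2w+1$. There exist

- a *source stream* for each $\varphi\in\mathcal P$ with $|\varphi|\le\eta^2$, and
- a *target stream* for each point $(a,h)$ with $a\in\{1,\ldots,A\}$ and $|h|\le\eta^2$,

all with period $w+2$, mean zero and variance one. Each stream $i$ of either kind has an associated polynomial $\varphi_i\in\mathcal P$, which equals $\varphi$ for the source stream of $\varphi$. If $j$ is the target stream of $(a,h)$, then

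$$|\varphi_i(a)-h|/C\ \le\ p_{ij}\ \le\ C\,|\varphi_i(a)-h|.\qquad(2)$$

*Proof:* Let $W$ be the space of sequences with period $w+2$ and mean zero. The times $w,\ldots,T$ cover exactly one period. Let $z$ be the delay operator, and let $\omega\in W$ repeat the pattern $(1,-1,0,\ldots,0)$. Then $\omega,z\omega,\ldots,z^w\omega$ is a basis of $W$, and $1+z+\cdots+z^{w+1}$ vanishes on $W$. Thus $g\mapsto g(z)\omega$ identifies $W$ with the ring

$$\mathbb R[z]/(1+z+\cdots+z^{w+1}).$$

Write its elements as $g=g_0+g_1z+\cdots+g_wz^w$, and put $\mathrm{top}(g)=g_w$. For a stream $f$ we have $L_f=f\cdot\{g:g_w=0\}$. If $f$ is invertible, then $L_f$ is the kernel of the functional

$$\psi_f(g)=\mathrm{top}(gf^{-1}).$$

The bilinear form $\mathrm{top}(gg')$ is nondegenerate, because $\mathrm{top}(z^rz^{r'})$ is 0 for $r+r'<w$ and 1 for $r+r'=w$. Hence $f\mapsto\psi_f$ is a homeomorphism from the open set of invertible elements onto an open set of functionals. It takes 1 to $\mathrm{top}$.

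Fix a compact neighborhood $U$ of 1 whose elements are invertible and satisfy $\psi_f(z^w)\ge1/2$. On $U$, the quantities $\|f\|$, $\|\psi_f\|$ and $\psi_f(z^w)$ lie between positive constants that depend only on $w$. Define

$$v(\xi)=1+\eta\sum_{r=1}^{w-1}\xi^rz^r,\qquad \varphi_f(\xi)=-\frac{\psi_f(v(\xi))}{\psi_f(z^w)}\quad(f\in U).$$

The target stream of $(a,h)$ is $v(a)+hz^w$. Its coefficients differ from those of 1 by at most $1/C$, so it lies in $U$ if $C$ is large. For every $f\in U$,

$$\mathrm{dist}\big(v(a)+hz^w,\,L_f\big)=\frac{\psi_f(z^w)}{\|\psi_f\|}\,|h-\varphi_f(a)|.$$

Given $\varphi(\xi)=\sum_r\theta_r\xi^r$ with $|\varphi|\le\eta^2$, consider the functional

$$g\mapsto g_w-\theta_0g_0-\eta^{-1}\sum_{r=1}^{w-1}\theta_rg_r.$$

Its coefficients differ from those of $\mathrm{top}$ by at most $\eta$. If $C$ is large, it therefore equals $\psi_f$ for some $f\in U$. Substitution gives $\varphi_f=\varphi$, and we take $f$ as the source stream of $\varphi$.

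Finally, divide each stream by its norm. This preserves the subspaces and changes the errors by bounded factors, so (2) holds for large $C$. ■

Before the final rescaling, these streams are obtained by solving linear systems of fixed size. If $A$, the coefficients of the polynomials, and the values $h$ are rationals of $O(\log n)$ bits, then so are the readings. After clearing denominators in each stream, the precision bound above gives $\lambda=O(\log n)$.

## IV. Link Selection Algorithms

We first explain why the costs must be fixed along with the network.

*Theorem 1:* A network that is $(\alpha,\beta)$-sufficient at budget 1 for every cost vector contains every pair $(i,j)$ with $\alpha p_{ij}<q_j$.

*Proof:* Give $i$ cost 1 and every other sensor cost $\beta+1$. Give $j$ importance 1 and every other sensor importance 0. The complete network achieves error at most $p_{ij}$. No sensor other than $i$ is affordable with budget $\beta$, so a network without $(i,j)$ has error $q_j$. ■

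For fixed costs, we apply Lemma 1 repeatedly. In each round, a sensor keeps its links to the streams that its representative predicts poorly, and it leaves the remaining streams to the representative. After $t-1$ rounds few sensors remain, and they can be linked to every stream.

If $K$ additional sensors may be selected, the last step can be made cheaper. We reserve $K$ random *hubs* and discard the links that a hub makes unnecessary. This step follows the covering argument of [2]. The procedure is given in Figure 1, where $0\le K<n$.

```
Algorithm LinkSelect(Sensors: V; Levels: t; Hubs: K);
begin
  H = all loops;  X_0 = V;
  E = ( n^(w^(t-1)) / (K+1) )^(1/σ);
  for l = 0 to t-2 do
    Obtain π_l from Lemma 1 with X = X_l
      and m = floor( |X_l| / (Λ·E) );
    Add the exceptions of π_l to H;
    X_(l+1) = π_l(X_l);
  endfor
  Choose min(K, |X_(t-1)|) distinct hubs
    uniformly at random from X_(t-1);
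  for each j in V do
    Sort the sensors i of X_(t-1) by increasing p_ij,
      breaking ties in a fixed order;
    Add (i,j) to H for each i up to and including
      the first hub (for every i, if K = 0);
  endfor
  return H;
end
```

Fig. 1. Hierarchical Link Selection

*Theorem 2:* Fix integers $w,t\ge1$, and let $\alpha=(3w+1)^{t-1}$. For any $n$ streams, the following networks can be found in expected polynomial time.

**(a)** For any given costs, a network with $O(\lambda\, n^{1+w^{t-1}/\sigma})$ links that is $(\alpha,t)$-sufficient at every budget.

**(b)** For unit costs, fixed $\beta>t$ and given $1\le k\le n$, a network with $O(\lambda\, n\,D(n,k))$ links that is $(\alpha,\beta)$-sufficient at budget $k$.

*Proof:* We first show that LinkSelect creates $O(\lambda nE)$ links. In round $l$ we have $m+1\ge|X_l|/(\Lambda E)$. By Lemma 1, the round adds at most $2w\Lambda nE$ links, and

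$$|X_{l+1}|\le(1+|X_l|/E)^w.\qquad(3)$$

Define $\nu_0=n$ and $\nu_{l+1}=(\nu_l/E)^w$. Then

$$\nu_{t-1}=n^{w^{t-1}}/E^{\sigma-1}=(K+1)E.$$

We have $E\ge1$, so if some $\nu_l$ were less than $E$, all later terms would be as well. Hence $\nu_l\ge E$ for $l\le t-1$. Induction with (3) now gives $|X_l|=O(\nu_l)$.

The last step adds in expectation at most $1+|X_{t-1}|/(K+1)=O(E)$ links for each $j$. We redraw the hubs until the total is at most twice this bound summed over $j$. Thus $|H|=O(\lambda nE)$.

Next we bound the error. Each sensor $i$ has a chain $i_0,\ldots,i_{t-1}$, where $i_0=i$ and $i_{l+1}=\pi_l(i_l)$. Given a selection $S$, let $S'$ consist of the hubs and the chains of all members of $S$. Fix $i\in S$ and $j\in V$. There are two cases.

**(1)** Some pair $(i_l,j)$ is an exception of $\pi_l$. For the first such $l$, this pair is a link of $H$, and $p_{i_lj}\le\gamma^lp_{ij}$.

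**(2)** There is no such pair. Then $p_{i_{t-1}j}\le\gamma^{t-1}p_{ij}$. Either $(i_{t-1},j)$ is a link, or a hub with no larger error is linked to $j$.

In both cases, a member of $S'$ is linked to $j$ with error at most $\alpha p_{ij}$. Therefore $\mathrm{err}_H(S',u)\le\alpha\cdot\mathrm{err}(S,u)$ for every $u$.

For (a), take $K=0$. Costs do not increase along a chain, so $S'$ costs at most $t$ times as much as $S$.

For (b), take $K=\min\{\lfloor(\beta-t)k\rfloor,\,n-1\}$. Then $|S|\le k$ implies $|S'|\le\beta k$. Since $K+1=\Omega(k)$, the value $E$ is at most a constant times the first term of (1). Running LinkSelect with one level and the same $K$ gives the second term. We return the smaller network. ■

The network is built once, using all pairs of sensors. Later selections use only its links. For example, with unit costs, one round of the greedy algorithm of [1] takes $O(|H|)$ time. Error reduction is monotone and submodular, and for such functions $r$ greedy rounds attain at least a $1-e^{-r/B}$ fraction of the value of any set of size at most $B$ [4]. On the network of Theorem 2(b), the error after $r$ rounds is therefore at most

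$$\alpha\cdot\mathrm{OPT}(u,k)+e^{-r/(\beta k)}\sum_ju_jq_j.$$

## V. Lower Bound

We now show that both parts of Theorem 2 have the right exponent.

*Theorem 3:* Fix integers $w,t\ge1$ and a number $1\le\beta<t+1$. For all large $n$ and all $1\le k\le n$, there are $n$ unit-cost sensors, with streams of mean zero and variance one and with $\lambda=O(\log n)$, such that the following holds. For any values $q_j\ge1$, every network that is $(\sqrt n,\beta)$-sufficient at budget $k$ has at least $nD(n,k)/\log^{O(1)}n$ links.

The proof occupies the next three subsections. Each source will predict targets at $t+1$ levels of precision. We show that a sparse network forces almost every level to be handled by a separate sensor.

### A. The Instance

Fix $\varepsilon\in(0,1)$ such that $(1+\varepsilon)\beta<(1-\varepsilon)(t+1)$, and put

$$\rho=(t+1)w,\quad A=\left\lceil\frac{2\rho}{\varepsilon}\ln n\right\rceil,\quad G=wA^{w-1},\quad n'=\frac{n}{2(t+1)AG^{t+1}}.$$

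Let $k'$ be the least power of two that is at least $(t+1)Ak$. If $k'>n'$, then $D(n,k)\le n/k\le\log^{O(1)}n$, and the loops already prove the theorem. We therefore assume that $k'\le n'$.

*1) Digits:* For $l=0,\ldots,t$ we will choose integers $1\le b_l'\le b_l$. Let $\mathcal B_l\subset\mathcal P$ consist of the integer polynomials whose constant coefficient lies in $[0,b_l)$ and whose other coefficients lie in $[0,b'_l)$. Put

$$M_l=b_l\cdots b_t,\qquad N_l=|\mathcal B_l|\cdots|\mathcal B_t|.$$

We require that

$$M_t=k',\qquad N_0\le n',\qquad N_l/M_{l+1}\ge2^{-w}D(n',k')\quad(0\le l<t).\qquad(4)$$

Suppose first that $(k')^w\le n'$, so that $D(n',k')$ is the first term of (1). Define $\mu_0=(n')^{1/w}$ and $\mu_{l+1}=\mu_l^w/D(n',k')$. Then $\mu_t=k'\le\mu_0$. The sequence is monotone, since $\mu_{l+2}/\mu_{l+1}=(\mu_{l+1}/\mu_l)^w$, and so it is nonincreasing. Let $M_l$ be $\mu_l$ rounded down to a power of two. Set $b_l=b_l'=M_l/M_{l+1}$, with $M_{t+1}=1$. Then $N_l=M_l^w$, and (4) follows.

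Otherwise $w\ge2$ and $D(n',k')=n'/k'$. Set $b_t=k'$ and $b_t'=\lfloor(n'/k')^{1/(w-1)}\rfloor\le k'$, and set $b_l=b_l'=1$ for $l<t$. Then $M_l=k'$ and $2^{-w}n'\le N_l\le n'$ for every $l$, so (4) holds again.

*2) Sources:* Define scales $s_l=n^{-6(t+1-l)}$ and tolerances $\tau_l=n^{-3}s_l$. A *word* is a tuple $x=(d_0,\ldots,d_t)\in\mathcal B_0\times\cdots\times\mathcal B_t$. Its level-$l$ polynomial is

$$F_l^x=s_ld_l+\cdots+s_td_t.$$

The coefficients of $F_l^x$, and its values at integers, are multiples of $s_l$. The coefficients of all digits are less than $n$, so $F_l^x$ determines $d_l,\ldots,d_t$. For each word $x$, create one sensor carrying the source stream of $F_0^x$.

*3) Targets:* The *level-$l$ points of $x$* are the points $(a,F_l^x(a))$ for $a=1,\ldots,A$. For $d\in\mathcal B_l$, the value $d(a)$ is an integer in $[0,Gb_l)$. Hence all words together have at most $AG^{t+1}M_l$ distinct level-$l$ points. For each level $l$ and each such point, create

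$$R_l=\lfloor n'/M_l\rfloor\ge1$$

sensors carrying the target stream of that point.

There are at most $n/2$ sources and at most $n/2$ targets. We add copies of a source to reach $n$ sensors. All coefficients and heights used are at most $2Gn^{-5}$, so Lemma 2 applies for large $n$. The remark after that lemma gives $\lambda=O(\log n)$.

Since $R_l$ is nondecreasing in $l$, (4) gives

$$N_lR_{l'}\ \ge\ Z:=2^{-w-1}n'D(n',k')\qquad\text{whenever }l<l'.\qquad(5)$$

The ratios $n/n'$ and $k'/k$ are polylogarithmic, so $Z\ge nD(n,k)/\log^{O(1)}n$. It remains to show that a sufficient network has $\Omega(Z)$ links.

### B. What One Sensor Can Predict

A sensor $i$, whether source or target, *fits* a level-$l$ point $(a,h)$ if $|\varphi_i(a)-h|\le\tau_l$. It *matches* a word $x$ at level $l$ if it fits at least $w$ of the level-$l$ points of $x$.

*Lemma 3:* Fix a sensor $i$.

**(a)** For fixed $l$ and $a$ and a uniformly random word $x$, sensor $i$ fits the level-$l$ point $(a,F_l^x(a))$ with probability at most $1/k'$.

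**(b)** If $i$ matches $x$ at level $l$ and $x'$ at level $l'\ge l$, then $F_{l'}^x=F_{l'}^{x'}$. In particular, $x$ and $x'$ have the same last digit $d_t$.

**(c)** Sensor $i$ matches a uniformly random word at level $l$ with probability at most $1/N_l$.

*Proof:* (a) At most one multiple of $s_l$ lies within $\tau_l$ of $\varphi_i(a)$. Condition on the nonconstant coefficients of all digits. Then $F_l^x(a)$ is uniform on $M_l\ge k'$ distinct multiples of $s_l$.

(b) Suppose that a polynomial in $\mathcal P$ has absolute value at most $\tau$ at $w$ distinct integers in $[1,A]$. By Lagrange interpolation, its coefficients have absolute value at most $w(A+1)^{w-1}\tau\le n\tau$. Hence

$$|\varphi_i-F_l^x|\le n^{-2}s_l,\qquad|\varphi_i-F_{l'}^{x'}|\le n^{-2}s_{l'}.$$

Also $|F_l^x-F_{l'}^x|\le2n^{-5}s_{l'}$. Together these give $|F_{l'}^x-F_{l'}^{x'}|<s_{l'}$. The coefficients of this difference are multiples of $s_{l'}$, so it is zero.

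(c) By (b), all words that $i$ matches at level $l$ have the same digits $d_l,\ldots,d_t$. ■

### C. A Hard Importance Vector

Suppose that $H$ is $(\sqrt n,\beta)$-sufficient at budget $k$ and that $|H|\le\varepsilon Z/(10t)$. Choose words $x_1,\ldots,x_k$ independently and uniformly. A *demand* is a triple $(r,l,a)$ with $1\le r\le k$, $0\le l\le t$ and $1\le a\le A$. There are $J=k(t+1)A\le k'\le n$ demands.

The point of demand $(r,l,a)$ is the level-$l$ point $(a,F_l^{x_r}(a))$. Place the demand at one of the $R_l$ sensors of that point, independently and uniformly. Starting from $u=0$, let each demand add $1/\tau_l$ to the importance of its sensor.

*1) Every demand must be served:* In the complete network, select the sources of $x_1,\ldots,x_k$. By (2), demand $(r,l,a)$ contributes at most

$$C\,|F_0^{x_r}(a)-F_l^{x_r}(a)|/\tau_l\ \le\ 2CGn^{-5}s_l/\tau_l\ =\ 2CGn^{-2}.$$

Thus $\sqrt n\cdot\mathrm{OPT}(u,k)\le2CG/\sqrt n<1/C$ for large $n$.

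Say that a sensor *serves* a demand if it fits the demand's point and has a link in $H$ to the demand's sensor. By (2) and $q_j\ge1$, a demand that no selected sensor serves contributes at least $1/C$. Hence, for every outcome of the random choices, some set of at most $\beta k$ sensors serves all demands.

*2) Few demands are special:* Call a demand $(r,l',a)$ *special* if one of the following holds:

**(i)** The word $x_r$ has the same last digit as $x_{r'}$ for some $r'\ne r$.

**(ii)** The demand's sensor has a link from a sensor that matches $x_r$ at a level $l<l'$.

Event (i) has probability at most $k/N_t\le k/k'\le1/A\le\varepsilon/10$.

For (ii), fix a level $l<l'$ and a sensor $i$ with out-degree $\deg(i)$ in $H$. By Lemma 3(c), it matches $x_r$ at level $l$ with probability at most $1/N_l$. Given $x_r$, it has a link to the demand's sensor with probability at most $\deg(i)/R_{l'}$. Summing over $i$ and $l$ and using (5), we find that (ii) has probability at most $t|H|/Z\le\varepsilon/10$.

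By Markov's inequality, at most $\varepsilon J$ demands are special, with probability at least $4/5$.

*3) Few fits are accidental:* Call a demand $(r,l,a)$ *accidental for $i$* if $i$ fits its point but does not match $x_r$ at level $l$. Fix $i$, and let $Y_r$ count such demands with first index $r$. The variables $Y_r$ are independent and lie in $[0,\rho]$. Lemma 3(a) gives $\sum_r\mathbb E\,Y_r\le J/k'\le1$. Since $e^y\le1+2y$ on $[0,1]$,

$$\mathbb E\exp\Big(\sum_rY_r/\rho\Big)\le e^{2/\rho}\le e.$$

It follows that $\Pr[\sum_rY_r>\varepsilon A]\le e^{1-\varepsilon A/\rho}\le e/n^2$. By a union bound, with probability at least $4/5$ no sensor has more than $\varepsilon A$ accidental demands.

*4) Counting:* Fix an outcome for which the conclusions of steps 2 and 3 both hold. For a sensor $i$, consider the demands that it serves and that are neither special nor accidental for $i$. For each such demand $(r,l,a)$, sensor $i$ matches $x_r$ at level $l$.

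All these demands have the same index $r$, by Lemma 3(b) and the failure of (i). They also have the same level, since otherwise one with a higher level would satisfy (ii). So there are at most $A$ of them.

Each sensor therefore serves at most $(1+\varepsilon)A$ demands that are not special. Serving all demands takes at least

$$\frac{(1-\varepsilon)J}{(1+\varepsilon)A}=\frac{1-\varepsilon}{1+\varepsilon}\,(t+1)k>\beta k$$

sensors. This contradicts step 1. Hence $|H|>\varepsilon Z/(10t)$, which proves Theorem 3. ■

### D. The Resulting Tradeoff

*Corollary 1:* Fix $w,t\ge1$ and a constant $\alpha\ge(3w+1)^{t-1}$. Over instances with $\lambda=O(\log n)$, the worst-case size of a smallest $(\alpha,\beta)$-sufficient network is as follows, up to polylogarithmic factors.

**(a)** If $t\le\beta<t+1$, the costs are given, and the network must be sufficient at every budget, the size is $n^{1+w^{t-1}/\sigma}$.

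**(b)** If $t<\beta<t+1$, the costs are 1, and the budget $k$ is given, the size is $nD(n,k)$.

*Proof:* Theorem 2 gives the upper bounds. Theorem 3 gives the lower bounds, with $k=1$ for (a). ■

Table I lists the exponent of $n$ in (a). The window $w=8$ is the default for the Intel data in [1].

| Window | $t=1$ | $t=2$ | $t=3$ | Limit as $t\to\infty$ |
|---|---|---|---|---|
| $w=1$ | 2 | 3/2 | 4/3 | 1 |
| $w=2$ | 2 | 5/3 | 11/7 | 3/2 |
| $w=8$ | 2 | 17/9 | 137/73 | 15/8 |

Table I. Exponent of the number of links for budget factor $t$

## VI. Related Work

The model of virtual links and windowed regression errors is due to Aggarwal, Bar-Noy and Shamoun [1]. They take the links from domain knowledge and evaluate the effect of sparsity experimentally.

The closest theoretical work concerns nearest-neighbor sparsification of facility location [5], [2]. For the maximization objective, Lindgren, Wu and Dimakis [2] show that keeping $O(\frac{n}{\varepsilon k}\log\frac{n}{\varepsilon k})$ neighbors per client loses a factor of at most $1+\varepsilon$, and that this is nearly tight for that rule. Their proof adds $\varepsilon k$ covering elements to a solution, which in our terms gives a $(1,1+\varepsilon)$-sufficient network. Theorem 2 gives fewer links for small budgets, at the price of larger constant factors. Theorem 3 applies to every rule for choosing links, and its errors come from actual streams.

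For $w=1$ and unit-norm streams, $p_{ij}$ is the sine of the angle between two lines, which is a metric. With unit costs, the pivots and bunches of Thorup and Zwick [3] give a $(2t-1,t)$-sufficient network with $O(n^{1+1/t})$ links. That case of Theorem 2(a) is therefore not new, and [3] has a better error factor and no dependence on $\lambda$. To our knowledge, the upper bounds for $w\ge2$ and $t\ge2$ and the matching lower bounds are new.

Several of our tools are standard. Maximum-volume bases appear as barycentric spanners in [6], and Mulzer et al. [7] use them to approximate a flat by one spanned by input points. The count of essential positions is the sampling argument of Clarkson [8] and of Gärtner and Welzl [9]. Lemma 1 combines these with a rescaling by the errors, so that the guarantee is multiplicative for each stream and the representative is itself a sensor. The lemma is analogous to Haussler's packing bound for set systems [10], and its repeated use is a form of chaining. For graphs of shatter exponent $d$, Krapivin et al. [11] obtain biclique partitions of weight $O(n^{2-1/(d+1)})$. This exponent agrees with ours for $t=2$ and $d=w$, though their result concerns a binary relation rather than real-valued errors. The integer polynomials in Section V are a multiscale version of the point-line grid of Elekes [12].

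## VII. Conclusion

We studied how many virtual links are needed when one network must serve all importance vectors. For fixed windows, fixed costs and errors of polynomially bounded ratio, we determined the worst-case tradeoff between links and budget up to polylogarithmic factors, allowing a constant loss in error. The regression window governs the answer: for a network that serves all budgets, no constant budget factor brings the exponent below $2-1/w$. These results concern the minimization objective. We do not claim that the error factor $(3w+1)^{t-1}$ is optimal, and the tradeoff for smaller error factors remains open.
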